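# EXACT MINIMAX POWER FOR TESTING A COEFFICIENT FUNCTION IN VARYING COEFFICIENT ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study tests of a parametric form for one coefficient function in a varying coefficient additive model. Tests with the optimal rate are known. We determine the exact limit of the minimax power over Sobolev alternatives, and attain it with a statistic that is asymptotically standard normal under the null hypothesis. For Gaussian errors no test does better, even if it is given the other coefficient functions, the variance function and the design law. A second test, which needs only an upper bound on the smoothness, attains the exact adaptive detection boundary. We assume geometric β-mixing, a bounded design density with index variables in the unit cube, moment and nondegeneracy conditions, and a measurable variance function lying between two known positive bounds. If the design density is Lipschitz in the index variables, the other coefficient functions need only be bounded and measurable. If those functions are Lipschitz, the density needs no smoothness.

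*Key words and phrases:* Absolute regularity, adaptive testing, exact constant, heteroscedasticity, minimax power, varying coefficient models.

## 1. Introduction

The varying coefficient model of Hastie and Tibshirani (1993) lets each slope of a linear regression change with an index variable. In applications one often wants to know whether one of these slope functions can be replaced by a parametric one, and how large a departure from that form the data can reveal.

With predictors $\mathbf X^i=(X_1^i,\ldots,X_d^i)^\top$ and $\mathbf T^i=(T_1^i,\ldots,T_d^i)^\top$, where $d$ is fixed, the model reads
$$Y^i=\sum_{j=1}^d f_j(X_j^i)T_j^i+\sigma(\mathbf X^i,\mathbf T^i)\epsilon^i,\qquad i=1,\ldots,n. \tag{1.1}$$
The $f_j$ are identified if, for square integrable $m_j$,
$$\sum_{j=1}^d m_j(X_j)T_j=0\ \text{ a.s.}\quad\Rightarrow\quad m_1=\cdots=m_d=0\ \text{ a.e.} \tag{1.2}$$

Yang et al. (2006) tested the constancy of one function $f_s$ by marginal integration. Park, Hwang and Park (2011), hereafter PHP, treated a general parametric hypothesis $H_0:f_s\in\mathcal F_0$ with β-mixing predictors. They showed that alternatives of smoothness $r$ are detected with any prescribed power once their distance from $\mathcal F_0$ is a sufficiently large multiple of $n^{-2r/(4r+1)}$. Their test needs $r$ to be known. With the bandwidths of their Remark 1, it also needs the other coefficient functions to have more than $r(d-1)/(2r-1)$ derivatives.

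We find the smallest such multiple. Let $\varphi_s$ be the density of $X_s$, and put
$$I(x)=\varphi_s(x)\,E\Big\{\frac{T_s^2}{\sigma^2(\mathbf X,\mathbf T)}\,\Big|\,X_s=x\Big\},\qquad \mathcal J=\int_0^1 I(x)^{-2}\,dx .$$
Consider departures that lie in a Sobolev ball of order $r\ge1$ and radius $R$, at $L_2$ distance at least $\rho$ from $\mathcal F_0$. Define $u_n>0$ by
$$u_n^2(r,R,\rho)=\frac{c_r\,n^2\rho^{4+1/r}}{R^{1/r}\mathcal J},\qquad c_r=\frac{\pi(2r+1)}{(4r+1)^{1+1/(2r)}}. \tag{1.3}$$
Under the assumptions of Section 6.1, our level $\alpha$ test has power at least $\Phi(u_n-z_{1-\alpha})+o(1)$ against all these alternatives. For Gaussian errors this bound cannot be improved. When $r$ and $R$ are unknown, the exact detection boundary for Gaussian errors is $u_n^2=2\log\log n$.

The assumptions ask for no smoothness of $\sigma$. They ask for one order of smoothness in total from the design density and the $f_j$, $j\ne s$, whatever the value of $d$. They do require geometric mixing, compactly supported index variables and known bounds on $\sigma$. Remark 1 compares them with the assumptions of PHP.

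Earlier work on tests for additive components concerns null distributions and rates; see Härdle, Sperlich and Spokoiny (2001), Fan and Jiang (2005), and Mammen and Sperlich (2022). Adaptive rate-optimal tests for a whole regression function were given by Horowitz and Spokoiny (2001) and, for time series, by Guay and Guerre (2006).

Exact minimax power goes back to Ermakov (1990), who obtained the constant $c_r$ in Gaussian white noise. Ermakov (2003) treated kernel tests, parametric hypotheses and noise of varying intensity. The $\log\log n$ cost of adaptation was found by Spokoiny (1996), and its exact form in white noise is in Ingster and Suslina (2003). Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013) obtained exact constants in regression with independent observations and a known design law. For the *estimation* of an additive component, oracle constants are due to Horowitz, Klemelä and Mammen (2006) and Efromovich (2013); see also Wahl (2014). We know of no earlier exact testing result with unknown nuisance functions, an unknown dependent design and unknown heteroscedasticity.

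Our frequency weights and Gaussian prior are adapted from the white noise theory. The trade between smoothness of the design and smoothness of the nuisance functions is the double robustness familiar from Newey and Robins (2018). The main new step is Lemma 6. It shows that removing the nuisance functions, however rough, has no first-order effect on the variance of the quadratic statistic.

Section 2 constructs the statistic and Section 3 gives its null distribution. Section 4 treats power and optimality. Section 5 discusses the use of the tests, and Section 6 contains the assumptions and proofs.

## 2. Proposed Test Statistic

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $F_k=\int_0^1F(x)e^{-2\pi ikx}dx$ for Fourier coefficients. Let $\mathcal H^k$ be the usual Sobolev space of integer order $k$ on $[0,1]$. Fix an integer $\bar r\ge1$, and let $\mathcal P$ be the polynomials of degree at most $\bar r$.

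The statistic depends on an order $r$ and a cut-off $m$ with
$$1\le r\le\bar r,\qquad n^{1/(4\bar r)}\le m\le n^{9/20}. \tag{2.1}$$
Put $w_k=1$ for $|k|\le m^{1/2}$, and $w_k=(1-|k/m|^{2r})_+$ otherwise. Define a symmetric operator $W$, with $\|F\|_W^2=\langle F,WF\rangle$, by
$$\|F\|^2-\|F\|_W^2=\min_{P\in\mathcal P}\sum_k(1-w_k)|F_k-P_k|^2 . \tag{2.2}$$
The polynomial removes boundary effects, as in Eubank and Speckman (1990).

Let $W_0$ be the operator that multiplies $F_k$ by $w_k$, and let $B=(\mathrm{Id}-W_0)^{1/2}$. Then $W=W_0+B\Pi'B$, where $\Pi'$ projects onto $B\mathcal P$. Hence $0\preceq W\preceq \mathrm{Id}$, and $W-W_0$ has rank at most $\bar r+1$.

Next we divide the data. Let $L=\lceil\log^2n\rceil$, $\ell=L^2$ and $n_1=\lfloor n/L^2\rfloor$. The observations at times $L,2L,\ldots,3n_1L$ form three pilot samples of size $n_1$. From the later observations take as many blocks $B_1,\ldots,B_N$ of $\ell$ consecutive times as possible, leaving a gap of length $L$ before each. Then $N\ell/n\to1$.

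Let $M\in[n^{1/2},2n^{1/2})$ and $J\in[\log n,2\log n)$ be powers of two. Divide $[0,1]$ into $M$ equal cells, and let $\mathbf b(x)\in\mathbb R^M$ be $M^{1/2}$ times the vector of cell indicators. Set
$$\mathbf Z^i=\big(T_1^i\mathbf b(X_1^i)^\top,\ldots,T_d^i\mathbf b(X_d^i)^\top\big)^\top .$$
For $\mathbf v\in\mathbb R^{dM}$, write $\mathbf v_{(j)}$ for the step function whose coefficients form the $j$th block of $\mathbf v$.

Divide $[0,1]^d\times[-J,J)^d$ into cubes of side $1/J$, and let $\chi$ be the indicator of their union. For a weight function $\omega$ and a pilot sample, write $\omega^i=\omega(\mathbf X^i,\mathbf T^i)$ and
$$\hat{\mathbf G}=n_1^{-1}\sum\omega^i\mathbf Z^i\mathbf Z^{i\top},\qquad \hat{\boldsymbol\vartheta}=\hat{\mathbf G}^{-1}n_1^{-1}\sum\omega^i\mathbf Z^iY^i, \tag{2.3}$$
using a generalized inverse if necessary. The statistic is computed in four steps.

1. Fit (2.3) to the first pilot sample with $\omega=\chi$.
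2. In each cube, average the squared residuals from that fit over the second pilot sample, taking the value 1 in empty cubes. Clip the average to the interval $[\underline\sigma^2,\bar\sigma^2]$ of assumption (A3), and let $\hat\omega$ be its reciprocal. Set $\hat\omega=0$ outside the cubes.
3. Fit (2.3) to the third pilot sample with $\omega=\hat\omega$, and put $\hat f_s=\hat{\boldsymbol\vartheta}_{(s)}$. Let $\hat g$ minimize $\|\hat f_s-g\|_W$ over a smallest $n^{-1}$-net $\mathcal N\subset\mathcal F_0$ in $L_2$.
4. With $\hat{\mathbf G}$ and $\hat{\boldsymbol\vartheta}$ from Step 3, and $\hat e^i=Y^i-\mathbf Z^{i\top}\hat{\boldsymbol\vartheta}$, compute
$$\xi_k=\hat f_s-\hat g+\ell^{-1}\sum_{i\in B_k}\hat\omega^i\hat e^i\,(\hat{\mathbf G}^{-1}\mathbf Z^i)_{(s)},\qquad U_{kl}=\langle\xi_k,W\xi_l\rangle .$$

Each $\xi_k$ is a nearly unbiased estimate of $f_s-\hat g$. The test statistic is
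$$V_n=V_n(r,m)=\Big(\sum_{k<l}U_{kl}^2\Big)^{-1/2}\sum_{k<l}U_{kl},$$
with $0/0=0$.

## 3. Asymptotic Null Distribution

In the limits below, the law of the process $\{(\mathbf X^i,\mathbf T^i,\epsilon^i)\}$ and the functions $\sigma$ and $f_j$, $j\neq s$, are fixed, while $f_s$ may vary with $n$. Let $\Phi$ be the standard normal distribution function and $z_\beta$ its $\beta$-quantile.

**Theorem 1.** *Assume* (A1)–(A5). *Then, uniformly over $(r,m)$ in* (2.1),
$$\sup_{f_s\in\mathcal F_0}\ \sup_x\,|P(V_n\le x)-\Phi(x)|\to0 .$$

For $0<\alpha<1$, the test
$$T_n(\alpha):\ \text{reject } H_0 \text{ if } V_n>z_{1-\alpha} \tag{3.1}$$
therefore has asymptotic size $\alpha$ at every point of $\mathcal F_0$. In contrast with Theorem 1 of PHP, no smoothing bias enters the limit, and there are no centering constants to estimate.

## 4. Properties Under Local Alternatives

### 4.1. Asymptotic alternative distribution

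Define
$$d_n(f)=n\Big(2\mathcal J\sum_kw_k^2\Big)^{-1/2}\inf_{g\in\mathcal F_0}\|f-g\|_W^2 .$$

**Theorem 2.** *Assume* (A1)–(A5). *For every $x$, uniformly over* (2.1) *and over $f_s$ in any bounded subset of $\mathcal H^1$,*
$$P(V_n>x)-\Phi\{d_n(f_s)-x\}\to0,\qquad V_n=\{1+o_p(1)\}\,d_n(f_s)+O_p(1).$$

In particular, the limiting power is never below the level.

### 4.2. Exact minimax power

For real $r\in[1,\bar r]$, let
$$|F|_r^2=\inf_{P\in\mathcal P}\sum_k|2\pi k|^{2r}|F_k-P_k|^2 .$$
Suppose that $r$ is an integer and $F\in\mathcal H^r$. There is a polynomial $P$ of degree at most $r$ such that the derivatives of $F-P$ of orders below $r$ agree at 0 and 1. Integration by parts then gives
$$|2\pi k|^r|F_k-P_k|=|(F^{(r)})_k|,\qquad k\ne0, \tag{4.1}$$
so that $|F|_r\le\|F^{(r)}\|$. Our alternative is
$$\mathcal F_1(r,R,\rho)=\Big\{f=g+\Delta:\ g\in\mathcal F_0,\ \|\Delta\|\le R,\ |\Delta|_r\le R,\ \inf_{g'\in\mathcal F_0}\|f-g'\|\ge\rho\Big\}.$$
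Put
$$m_*=m_*(r,R,\rho)=\frac1{2\pi}\Big\{\frac{(4r+1)R^2}{\rho^2}\Big\}^{1/(2r)} .$$
We say that the errors are *Gaussian* if the $\epsilon^i$ are independent $N(0,1)$ variables that are independent of the predictor process.

**Theorem 3.** *Assume* (A1)–(A5). *Fix $r\in[1,\bar r]$ and $R>0$, and let $u_n(r,R,\rho_n)\to u\in(0,\infty)$.*

(i) *The test* (3.1) *with $m=m_*(r,R,\rho_n)$ satisfies*
$$\liminf_{n\to\infty}\ \inf_{f_s\in\mathcal F_1(r,R,\rho_n)}P(V_n>z_{1-\alpha})\ge\Phi(u-z_{1-\alpha}).$$

(ii) *Suppose that the errors are Gaussian. Let $\phi_n$ be any tests with $\limsup E\phi_n\le\alpha$ when $f_s=g_0$, for some $g_0\in\mathcal F_0$. The tests may depend on $\sigma$, on the $f_j$ with $j\ne s$, and on the law of the predictors. Then*
$$\limsup_{n\to\infty}\ \inf_{f_s\in\mathcal F_1(r,R,\rho_n)}E\phi_n\le\Phi(u-z_{1-\alpha}).$$

*For integer $r$, both parts remain true with $\|\Delta^{(r)}\|$ in place of $|\Delta|_r$.*

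For Gaussian errors, the smallest distance at which a power $\beta\in(\alpha,1)$ can be guaranteed is thus asymptotic to
$$\Big\{\frac{(z_{1-\alpha}+z_\beta)^2R^{1/r}\mathcal J}{c_r}\Big\}^{r/(4r+1)}n^{-2r/(4r+1)}. \tag{4.2}$$
Theorem 3 of PHP concerns the power of $n$ in (4.2). The constant shows that the serial dependence of the predictors has no first-order cost. Neither does ignorance of the design law, the variance function or the other coefficient functions.

### 4.3. Adaptive optimality

Let $Q=\lceil\log\log n\rceil$. Let $\mathcal G_n$ be the set of pairs $(r,m)$ in (2.1) for which $Qr$ and $Q\log m$ are integers. The adaptive test is
$$T_n^*(\alpha):\ \text{reject } H_0 \text{ if } \max_{(r,m)\in\mathcal G_n}V_n(r,m)>z_{1-\alpha/|\mathcal G_n|}.$$
Define
$$\rho_n^*(r,R)=\Big(\frac{2R^{1/r}\mathcal J\log\log n}{c_r\,n^2}\Big)^{r/(4r+1)} .$$

**Theorem 4.** *Assume* (A1)–(A5), *and let $R>0$ and $0<\kappa<1$.*

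(i) *The test $T_n^*(\alpha)$ has asymptotic level $\alpha$, uniformly over $\mathcal F_0$. Its power tends to one uniformly over*
$$\bigcup_{1\le r\le\bar r}\mathcal F_1\big(r,R,(1+\kappa)\rho_n^*(r,R)\big).$$

(ii) *Suppose that the errors are Gaussian and $1\le r'<r''\le\bar r$. For any tests as in Theorem* 3(ii), *the infimum of the power over*
$$\bigcup_{r'\le r\le r''}\mathcal F_1\big(r,R,(1-\kappa)\rho_n^*(r,R)\big)$$
*has upper limit at most $\alpha$.*

## 5. The Methods in Practice

Both tests use normal quantiles as critical values. They require two least squares fits, each with $dM$ columns. Solving (4.2) for $n$ gives an asymptotic sample size formula, in which the design and the noise enter only through $\mathcal J$.

Step 2 is what produces the efficient constant. If it is omitted and $\hat\omega=\chi$, the proof of Lemma 6 applies with $I$ replaced by
$$\varphi_s\,\{E(T_s^2|X_s)\}^2/E(T_s^2\sigma^2|X_s).$$
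By the Cauchy–Schwarz inequality, this is at most $I$.

As an example, take the independent-data simulation design of PHP. There $\mathbf X$ is uniform on the unit square, $T_1=1$, $T_2$ is standard normal and independent of $\mathbf X$, and $\sigma$ is bounded away from zero and infinity. Our theorems apply to testing that $f_1$ is linear, with coefficients in a compact set, for every bounded measurable $f_2$.

The logarithmic choices in Section 2 were made to simplify the proofs, and we make no claim about small samples. For non-Gaussian errors the stated power is attained, but a test that uses the error density might exceed it.

## 6. Technical Details

### 6.1. Assumptions

(A1) The process $\{(\mathbf X^i,\mathbf T^i,\epsilon^i)\}$ is strictly stationary and β-mixing, with $\beta(k)\le C\varrho^k$ for some $\varrho<1$. Given the earlier variables and $(\mathbf X^i,\mathbf T^i)$, the error $\epsilon^i$ has mean zero, variance one and fourth moment at most $C$.

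(A2) The pair $(\mathbf X,\mathbf T)$ has a density $\psi$ with respect to the product of Lebesgue measure on $[0,1]^d$ and a σ-finite measure $\nu$. It satisfies $\psi(\mathbf x,\mathbf t)\le\bar\psi(\mathbf t)$, where $\int(1+|\mathbf t|^5)\bar\psi\,d\nu<\infty$. Condition (1.2) holds, and each function $x_j\mapsto\int t_j^2\psi\,d\mathbf x_{-j}\,d\nu$ is bounded away from zero.

(A3) The function $\sigma$ is measurable, and $\underline\sigma\le\sigma\le\bar\sigma$ for known constants $0<\underline\sigma\le1\le\bar\sigma$.

(A4) The $f_j$, $j\ne s$, are bounded and measurable. For some $a,q\in[0,1]$ with $a+q\ge1$,
$$|\psi(\mathbf x,\mathbf t)-\psi(\mathbf x',\mathbf t)|\le|\mathbf x-\mathbf x'|^a\bar\psi(\mathbf t),\qquad |f_j(x)-f_j(x')|\le C|x-x'|^q\quad(j\neq s).$$

(A5) The family $\mathcal F_0$ is a nonempty compact subset of $\mathcal H^{\bar r}$. For every $n\ge2$ it has an $n^{-1}$-net in $L_2$ with at most $n^C$ elements.

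**Remark 1.** The first inequality in (A4) is automatic when $a=0$, and the second when $q=0$. Condition (A5) holds for a family $\{g(\cdot,\theta)\}$ with $\theta$ in a compact subset of $\mathbb R^k$, provided that $\theta\mapsto g(\cdot,\theta)$ is Lipschitz in $L_2$ and continuous in $\mathcal H^{\bar r}$. The parameter need not be identifiable.

The assumptions of PHP and ours are not nested. We dispense with their smoothness of $\sigma$, their differentiability in $\theta$, and their bounds on joint densities across time. We also need smoothness of only one of the design and the nuisance functions. On the other hand, they do not assume a compact support for $\mathbf X$, five moments of $\mathbf T$, (A3), or compactness in $\mathcal H^{\bar r}$. They also measure distance in a weighted $L_2$ norm, whereas we use the unweighted one.

### 6.2. Proof of Theorems 1 and 2

Throughout, $f_s$ ranges over a bounded subset of $\mathcal H^1$ and $(r,m)$ over (2.1), and all bounds are uniform in both. We take $n$ large. The letters $c$ and $C$ denote positive constants, and $\lambda_n$ denotes a quantity of the form $C(\log n)^C$. All three may change from line to line. We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $[h]$ for the operator of multiplication by $h$.

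If $k$ pieces of a β-mixing sequence are separated by at least $L$ time steps, their joint law is within $k\beta(L)$, in total variation, of the product of their laws (Yu (1994)). Since $n\beta(L)\to0$, we treat the pilot observations and the blocks as independent.

Let $\Pi$ be the projection onto the step functions on the $M$ cells. Define $\boldsymbol\vartheta^0$ by $\boldsymbol\vartheta^0_{(j)}=\Pi f_j$, and put
$$\varepsilon=\sigma(\mathbf X,\mathbf T)\epsilon,\qquad \delta=\sum_j(f_j-\Pi f_j)(X_j)T_j .$$
Call a weight $\omega$ *admissible* if it is constant on each cube, with value in $[\bar\sigma^{-2},\underline\sigma^{-2}]$, and vanishes outside the cubes. For such a weight let $\mathbf G=E(\omega\mathbf Z\mathbf Z^\top)$, and let $\mathbf D$ be the diagonal part of $\mathbf G$.

**Lemma 1.** *Uniformly over admissible weights, the eigenvalues of $\mathbf G$ and $\mathbf D$ lie in $[c,C]$, and*
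$$\|\mathbf G^{-1}-\mathbf D^{-1}\|_{HS}\le C,\qquad |E(\omega\mathbf Z\delta)|\le C/M .$$

**Proof.** Consider the quadratic form $E\{\sum m_j(X_j)T_j\}^2$ on $L_2[0,1]^d$. By (A2), its operator is the sum of a boundedly invertible multiplication operator and an integral operator with bounded kernel. It is nonnegative, and injective by (1.2). The Fredholm alternative shows that it is bounded below by a positive constant.

Inserting $\chi$ changes the form by at most $\sum\|m_j\|^2\int_{|\mathbf t|\ge J}|\mathbf t|^2\bar\psi\,d\nu$. This gives the eigenvalue bounds for $\mathbf G$, and hence for $\mathbf D$.

The $d$ diagonal blocks of $\mathbf G$ are diagonal matrices. The other blocks are compressions of integral operators with bounded kernels. So $\|\mathbf G-\mathbf D\|_{HS}\le C$, and $\mathbf G^{-1}-\mathbf D^{-1}=\mathbf G^{-1}(\mathbf D-\mathbf G)\mathbf D^{-1}$ gives the second claim.

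For the last claim, take a unit vector $\mathbf v$ and consider $E\{\omega\,\mathbf v^\top\mathbf Z\,T_j(f_j-\Pi f_j)(X_j)\}$. For $j=s$ this is $O(M^{-1})$, because $\|f_s-\Pi f_s\|\le\|f_s'\|/M$.

Let $j\ne s$. Since $J$ divides $M$, the factor $\omega\,\mathbf v^\top\mathbf Z$ does not depend on $x_j$ within a cell, while $f_j-\Pi f_j$ integrates to zero over each cell. The expectation therefore vanishes if, in $\psi$, we replace $x_j$ by the midpoint of its cell. By (A4), this replacement changes it by at most $CM^{-a-q}$. ∎

The next inequality is of the type given by Viennet (1997).

**Lemma 2.** *There is a function $b(\mathbf x,\mathbf t)\ge1$, with all moments finite, such that*
$$\mathrm{Var}\Big\{\sum_{i=1}^kh(\mathbf X^i,\mathbf T^i)\Big\}\le kE(bh^2)$$
*for all $k$ and all square integrable $h$.*

**Proof.** Let $\pi_l$ be the total variation measure of the difference between the joint law of the predictors at lag $l$ and the product of the marginal laws. Its mass is at most $2\beta(l)$. Its two marginals have densities $b_l',b_l''\le2$ with respect to the law of $(\mathbf X,\mathbf T)$.

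From $|hh'|\le(h^2+h'^2)/2$, the covariance at lag $l$ is at most $E\{(b_l'+b_l'')h^2\}/2$ in absolute value. Take $b=1+\sum_l(b_l'+b_l'')$. The $L_p$ norms of $b_l'$ and $b_l''$ are at most $2\beta(l)^{1/p}$, which is summable. ∎

We use Bernstein's inequality in the form of Tropp (2012). Let $A_i$ be independent centered symmetric $k\times k$ matrices with $\|A_i\|_{op}\le K$ and $\|\sum EA_i^2\|_{op}\le v$. Then
$$P\Big(\Big\|\sum A_i\Big\|_{op}\ge x\Big)\le2k\exp\{-x^2/(2v+2Kx/3)\}.$$

**Lemma 3.** *Apply* (2.3) *with an admissible weight. With probability tending to one, uniformly over such weights,*
$$\|\hat{\mathbf G}-\mathbf G\|_{op}+|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta^0|\le\lambda_nn^{-1/4},\qquad \|f_s-\hat g\|_W\le\inf_{g\in\mathcal F_0}\|f_s-g\|_W+\lambda_nn^{-1/2}.$$
*The second bound holds simultaneously for any given set of at most $n$ pairs $(r,m)$.*

**Proof.** The matrices $\omega\mathbf Z\mathbf Z^\top-\mathbf G$ have norm and second moment bounded by $\lambda_nM$. Bernstein's inequality gives the bound on $\hat{\mathbf G}$.

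Put $e=\varepsilon+\delta$, so that $Ee^4\le C$, and put $\bar{\boldsymbol\eta}=n_1^{-1}\sum\omega^i\mathbf Z^ie^i$. Then $\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta^0=\hat{\mathbf G}^{-1}\bar{\boldsymbol\eta}$. We have $|E\bar{\boldsymbol\eta}|\le C/M$ by Lemma 1, and $E|\bar{\boldsymbol\eta}-E\bar{\boldsymbol\eta}|^2\le\lambda_nM/n$. This proves the first bound. It also shows that, with probability tending to one,
$$\big\|\hat f_s-f_s-\{\mathbf G^{-1}(\bar{\boldsymbol\eta}-E\bar{\boldsymbol\eta})\}_{(s)}\big\|\le\lambda_nn^{-1/2}.$$

For $\|F\|\le1$, the quantity $\langle F,(\mathbf G^{-1}\bar{\boldsymbol\eta})_{(s)}\rangle$ is an average of independent terms $y^ie^i$. Here $y$ depends only on the predictors, $|y|\le\lambda_nn^{1/4}$, and $Ey^2e^2\le\lambda_n$.

Since $n_1=o(n)$, we have $\max|e^i|\le n^{1/4}$ with probability tending to one. Truncating $e$ at that level changes $E(ye)$ by at most $n^{-3/4}E(|y|e^4)\le\lambda_nn^{-1/2}$. Apply Bernstein's inequality to the truncated terms. It gives
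$$|\langle F,\hat f_s-f_s\rangle|\le\lambda_nn^{-1/2}$$
simultaneously over any given set of $n^C$ such functions $F$.

Let $g_0$ minimize $\|f_s-g\|_W$ over $\mathcal N$. Use the functions $F=W(g-g_0)/\|g-g_0\|_W$, for those $g\in\mathcal N$ with nonzero denominator. The definition of $\hat g$ yields
$$\|f_s-\hat g\|_W^2\le\|f_s-g_0\|_W^2+2\langle\hat f_s-f_s,W(\hat g-g_0)\rangle\le\|f_s-g_0\|_W^2+\lambda_nn^{-1/2}\|f_s-\hat g\|_W ,$$
because $\|\hat g-g_0\|_W\le2\|f_s-\hat g\|_W$. The second bound follows. ∎

**Lemma 4.** $\int|\hat\omega-\sigma^{-2}|\,\psi\,d\mathbf x\,d\nu\to0$ *in probability.*

**Proof.** Let $\tilde e$ be the residual of a new observation from the fit in Step 1. We have $\|\Pi f_j-f_j\|\to0$ for every $j$. So, by Lemma 3, the mean of $(\tilde e-\varepsilon)^2$ given the first pilot sample is $o_p(1)$. The same then holds for $|\tilde e^2-\varepsilon^2|$.

There are at most $\lambda_n$ cubes, so those of probability less than $n^{-1/2}$ may be ignored. By Chebyshev's inequality, with probability tending to one, every other cube $\mathcal C$ has two properties. It contains at least $n_1P(\mathcal C)/2$ points of the second pilot sample, and the average of $\varepsilon^2$ over these points is within $n^{-1/8}$ of $E(\sigma^2|\mathcal C)$.

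Replacing $\varepsilon^2$ by $\tilde e^2$ changes these averages, in $L_1$, by at most $2n_1^{-1}\sum|(\tilde e^i)^2-(\varepsilon^i)^2|=o_p(1)$. The partitions are nested, so $E(\sigma^2|\mathcal C)\to\sigma^2$ in $L_1$ by martingale convergence. Finally, clipping and inversion are Lipschitz operations. ∎

We now condition on the pilot samples, and write $E_*$ and $P_*$ accordingly. We work on an event $\mathcal E_n$, of probability tending to one, on which Lemma 3 holds for Step 3 and the integral in Lemma 4 is below a deterministic sequence tending to zero. From here on, $\mathbf G$ and $\mathbf D$ refer to $\omega=\hat\omega$.

Put $\mu=E_*\xi_1$ and $\zeta_k=\xi_k-\mu$. Let $\Sigma$ be $\ell$ times the covariance operator of $\zeta_1$, and let $\tau^2=\mathrm{tr}(W\Sigma W\Sigma)$.

**Lemma 5.** *On $\mathcal E_n$ we have $\|\mu-(f_s-\hat g)\|\le\lambda_nn^{-1/2}$ and $\|\Sigma\|_{op}\le\lambda_n$. Moreover,*
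$$E_*\langle\zeta_1,F\rangle^4\le\lambda_nM\|F\|^4,\qquad E_*\|\zeta_1\|_W^4\le\lambda_nMm .$$

**Proof.** Write $\hat e=\varepsilon+\delta+\delta'$, where $\delta'=\mathbf Z^\top(\boldsymbol\vartheta^0-\hat{\boldsymbol\vartheta})$. Then
$$\mu=\Pi f_s-\hat g+\Big[\hat{\mathbf G}^{-1}\big\{(\hat{\mathbf G}-\mathbf G)(\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta^0)+E_*(\hat\omega\mathbf Z\delta)\big\}\Big]_{(s)},$$
and Lemmas 1 and 3 give the first claim.

Where $\chi=1$, we have $|\mathbf Z|^2\le\lambda_nM$ and $|\delta|+|\delta'|\le\lambda_n$. Hence $E_*(\hat e^4|\mathbf X,\mathbf T)\le\lambda_n$ there. Also
$$E_*\hat\omega(\mathbf v^\top\mathbf Z)^2\le C|\mathbf v|^2,\qquad E_*\hat\omega\|(\hat{\mathbf G}^{-1}\mathbf Z)_{(s)}\|_W^2\le C\,\mathrm{tr}\,W\le Cm .$$
These facts give the remaining bounds for a single observation. They extend to a block by Jensen's inequality, since $\ell\le\lambda_n$. ∎

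Direct computation in the Fourier basis shows that, for $h\in L_2$,
$$\|W_0^{1/2}[h]W_0^{1/2}\|_{HS}^2=\sum_l|h_l|^2\sum_kw_kw_{k+l}\le\|h\|^2\sum_kw_k^2 . \tag{6.1}$$
We have $\sum_k(w_k-w_{k+l})^2\le2|l|$ and $\sum w_k^2\asymp m$. So, for fixed $h\ne0$, the ratio of the two sides of (6.1) tends to one by dominated convergence.

**Lemma 6.** *On $\mathcal E_n$, $\tau^2=\{1+o(1)\}\,\mathcal J\sum_kw_k^2$.*

**Proof.** Let $\hat I(x_s)=\int\hat\omega t_s^2\psi\,d\mathbf x_{-s}\,d\nu$ and $\bar I=\Pi\hat I$. Then $\bar I\ge c$, and the $s$th block of $\mathbf D$ acts as $[\bar I]$. Put $y=\hat\omega T_s/\bar I(X_s)$, and define $\Sigma_0$ by
$$\langle F,\Sigma_0F\rangle=\ell^{-1}\mathrm{Var}_*\Big\{\sum_{i\in B_1}F(X_s^i)y^i\hat e^i\Big\}.$$
As in Lemma 5, both $\Sigma_0$ and the covariance matrix of $\ell^{-1/2}\sum_{i\in B_1}\hat\omega^i\mathbf Z^i\hat e^i$ have operator norm at most $\lambda_n$. If $\hat{\mathbf G}^{-1}$ is replaced by $\mathbf D^{-1}$ in the definition of $\Sigma$, the result is $\Pi\Sigma_0\Pi$.

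Starting from $\tau=\|W^{1/2}\Sigma W^{1/2}\|_{HS}$, we make four replacements in turn. Each changes the norm by at most the amount shown.

| Replacement | Bound on the change |
|---|---|
| $W$ by $W_0$ | $\lambda_n\lVert W-W_0\rVert_{HS}\le\lambda_n$ |
| $\hat{\mathbf G}^{-1}$ by $\mathbf G^{-1}$ | $\lambda_nn^{-1/4}\lVert W_0^{1/2}\rVert_{HS}\le\lambda_nn^{-1/4}m^{1/2}$ |
| $\mathbf G^{-1}$ by $\mathbf D^{-1}$ | $\lambda_n\lVert\mathbf G^{-1}-\mathbf D^{-1}\rVert_{HS}\le\lambda_n$ |
| $\Pi\Sigma_0\Pi$ by $\Sigma_0$ | $\lambda_n\lVert(\mathrm{Id}-\Pi)W_0^{1/2}\rVert_{HS}\le\lambda_nm^{3/2}/M$ |

By (2.1), therefore,
$$\tau=\|W_0^{1/2}\Sigma_0W_0^{1/2}\|_{HS}+o(m^{1/2}). \tag{6.2}$$

The terms $F(X_s^i)y^i\varepsilon^i$ are uncorrelated by (A1). On their own they would give the operator $[h_n]$, where
$$h_n=\bar I^{-2}\int\hat\omega^2\sigma^2t_s^2\psi\,d\mathbf x_{-s}\,d\nu .$$
By Lemma 4 and (A2), this integral and $\bar I$ are bounded and both converge to $I$ in $L_1$. Hence $\|h_n-1/I\|\to0$.

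For the remaining terms, apply Lemma 2 to $\delta$ and the Cauchy–Schwarz inequality to $\delta'$. On their own they would give an operator bounded by $[k_n]$, where
$$k_n=2\int y^2(b\delta^2+\ell\delta'^2)\psi\,d\mathbf x_{-s}\,d\nu .$$

We claim that $\|k_n\|\to0$. The part involving $\delta'$ is bounded by $\lambda_n$ and has integral at most $\lambda_nn^{-1/2}$. For the other part, put $S=\sum_j(f_j-\Pi f_j)^2(X_j)$. This is bounded and $ES\to0$. Also $y^2\delta^2\le C|\mathbf T|^4S$. By the Cauchy–Schwarz inequality and (A2), the squared norm of this part is at most $CE(|\mathbf T|^4b^2S^2)$. That tends to zero by Hölder's inequality, since $E|\mathbf T|^5<\infty$ and $b$ has all moments. The claim follows.

For any $\eta>0$, as quadratic forms on trigonometric polynomials,
$$\pm(\Sigma_0-[h_n])\preceq\big[\eta h_n+(1+\eta^{-1})k_n\big].$$
If $\pm A\preceq A'$ for symmetric matrices, then $\|A\|_{HS}\le\|A'\|_{HS}$, because $\mathrm{tr}\{(A'-A)(A'+A)\}\ge0$. Apply (6.1), and let first $n\to\infty$ and then $\eta\to0$. This shows that $\Sigma_0$ may be replaced by $[1/I]$ in (6.2). The asymptotic equality in (6.1), with $h=1/I$, completes the proof. ∎

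Put $U_{kl}^0=\langle\zeta_k,W\zeta_l\rangle$ and $\varkappa_j=E_*(U_{12}^0)^j$, and let $v^2=\binom N2\varkappa_2$. Then $\varkappa_2=\tau^2/\ell^2\ge m/\lambda_n$. The next lemma follows the martingale method of Hall (1984).

**Lemma 7.** *On $\mathcal E_n$,*
$$\sup_x\Big|P_*\Big(\sum_{k<l}U_{kl}^0\le xv\Big)-\Phi(x)\Big|\le n^{-c},\qquad E_*\Big\{v^{-2}\sum_{k<l}(U_{kl}^0)^2-1\Big\}^2\le n^{-c}.$$

**Proof.** By Lemma 5, $\varkappa_4\le\lambda_nM^2m$, so $\varkappa_4/(N\varkappa_2^2)\le\lambda_n/m$. The second claim follows, since the variance of $\sum(U_{kl}^0)^2$ is at most $CN^3\varkappa_4$.

The variables $D_l=\sum_{k<l}U_{kl}^0$ are martingale differences. By the theorem of Heyde and Brown (1970), the first supremum is at most
$$C\Big[v^{-4}\Big\{\sum_lE_*D_l^4+\mathrm{Var}_*\sum_lE_*(D_l^2|\zeta_1,\ldots,\zeta_{l-1})\Big\}\Big]^{1/5}.$$
Conditioning on $\zeta_l$ gives $E_*D_l^4\le3N^2\varkappa_4$.

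With $\Gamma_{kl}=\ell^{-1}\langle W\zeta_k,\Sigma W\zeta_l\rangle$, the sum of conditional variances equals
$$\sum_k(N-k)\Gamma_{kk}+2\sum_{k<l}(N-l)\Gamma_{kl}.$$
Within each of these two sums the terms are uncorrelated. Jensen's inequality gives $E_*\Gamma_{11}^2\le\varkappa_4$, and
$$E_*\Gamma_{12}^2=\ell^{-4}\mathrm{tr}\{(W\Sigma)^4\}\le\lambda_n\varkappa_2 .$$
The expression in square brackets is thus at most $C\varkappa_4/(N\varkappa_2^2)+\lambda_n/\varkappa_2\le\lambda_n/m$. Now use (2.1). ∎

**Proof of Theorems 1 and 2.** We have
$$U_{kl}=\|\mu\|_W^2+\langle W\mu,\zeta_k+\zeta_l\rangle+U_{kl}^0 .$$
Since $\|\mu\|\le C$, we have $E_*(U_{kl}-U_{kl}^0)^2\le\lambda_n$. Combine this with Lemma 7 and the inequalities of Minkowski and Markov. It follows that $(\sum U_{kl}^2)^{1/2}=v\{1+O(n^{-c})\}$ with $P_*$-probability at least $1-n^{-c}$.

For the numerator,
$$v^{-1}\sum_{k<l}U_{kl}=d_n'+\Xi+v^{-1}\sum_{k<l}U_{kl}^0,$$
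where
$$d_n'=\binom N2^{1/2}\frac{\ell\,\|\mu\|_W^2}{\tau},\qquad \Xi=\frac{N-1}{v}\sum_k\langle W\mu,\zeta_k\rangle .$$
Lemma 5 gives $E_*\Xi^2\le\lambda_nN\|\mu\|_W^2/\varkappa_2\le\lambda_nm^{-1/2}d_n'$. Lemmas 3, 5 and 6 give
$$(d_n')^{1/2}=\{1+o(1)\}\,d_n(f_s)^{1/2}+O(\lambda_nm^{-1/4}).$$
Theorem 2 follows from Lemma 7, by passing to subsequences along which $d_n(f_s)$ converges in $[0,\infty]$.

Under $H_0$ we have $d_n(f_s)=0$, so $d_n'\le\lambda_nm^{-1/2}$. The same bounds then give
$$\sup_x|P_*(V_n\le x)-\Phi(x)|\le n^{-c}\quad\text{on }\mathcal E_n, \tag{6.3}$$
which proves Theorem 1. ∎

### 6.3. Proof of Theorem 3

Riemann sums give, uniformly in $r$,
$$\sum w_k\sim\frac{4rm}{2r+1},\qquad \sum w_k^2\sim\frac{16r^2m}{(2r+1)(4r+1)},\qquad \sum w_k\Big|\frac km\Big|^{2r}\sim\frac{4rm}{(2r+1)(4r+1)}. \tag{6.4}$$
Also, (1.3) can be written as
$$u_n^2=\frac{(2r+1)\,n^2\rho^4}{2(4r+1)\,\mathcal J\,m_*}. \tag{6.5}$$

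**Lemma 8.** *For fixed $R$, the union of the sets $\mathcal F_1(r,R,\rho)$ is bounded in $\mathcal H^1$. If $W$ is built from $(r_1,m)$ with $r_1\ge r$, then uniformly over $r$, $\rho$ and $f\in\mathcal F_1(r,R,\rho)$,*
$$\inf_{g\in\mathcal F_0}\|f-g\|_W^2\ge\rho^2-\{R+o(1)\}^2(2\pi m)^{-2r}.$$

**Proof.** Since $|\Delta|_1\le|\Delta|_r\le R$, we can write $\Delta=P+F$ with $P\in\mathcal P$, $\int F=0$ and $\|F'\|\le2R$. Then $\|P\|\le CR$. The space $\mathcal P$ is finite-dimensional, so the first claim follows.

The square root of (2.2) is a seminorm, and $1-w_k\le|k/m|^{2r}$. The seminorm of $\Delta$ is therefore at most $R(2\pi m)^{-r}$.

Now let $h$ be a difference of two members of $\mathcal F_0$. By (4.1), applied with order $\bar r$, its squared seminorm is at most
$$(2\pi m)^{-2r}\sum_{|k|>m^{1/2}}|(h^{(\bar r)})_k|^2 .$$
The sum tends to zero uniformly in $h$, by compactness. Since $f-g=\Delta+h$ for some such $h$, the triangle inequality completes the proof. ∎

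**Lemma 9.** *Fix $R$, $\eta>0$ and $g_0\in\mathcal F_0$. Let $(r,\rho)$ range over pairs with $c\le u_n(r,R,\rho)\le\log n$, and put $m=m_*(1+\eta)^{-1/r}$. For each pair there is a centered Gaussian trigonometric polynomial $\Delta$, independent of the predictors and errors, with the following properties, uniformly over the pairs.*

(a) *With probability tending to one, $g_0+\Delta\in\mathcal F_1(r,R,\rho)$ and $\sum|2\pi k|^{2r}|\Delta_k|^2\le R^2$.*

(b) *Let $\mathbf A$ be the covariance matrix, given the predictors, of the vector with entries $\Delta(X_s^i)T_s^i/\sigma(\mathbf X^i,\mathbf T^i)$. On an event of probability tending to one that does not depend on $(r,\rho)$,*
$$\tfrac12\mathrm{tr}\,\mathbf A^2=\{K_r+o(1)\}u_n^2,\qquad \|\mathbf A\|_{op}\le Cu_nm^{-1/2},\qquad \mathrm{tr}\,\mathbf A\le Cu_nm^{1/2},$$
*where $K_r$ is a constant with $1\le K_r\le(1+\eta)^4$.*

**Proof.** Approximate $1/I$ in $L_4$ by a real trigonometric polynomial $h$, closely enough that
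$$1\le\mathcal J\,\|h\|^{-4}\int h^4I^2\le1+\eta .$$
The first inequality holds for every $h\neq0$, by the Cauchy–Schwarz inequality. Let $\Delta$ have covariance operator $\gamma^2[h]W_0[h]$, where
$$\gamma^2=\frac{(1+\eta)\rho^2}{\|h\|^2\sum w_k}.$$
By (6.5), $m\asymp(n/u_n)^{2/(4r+1)}$, so (2.1) holds. Also $n\gamma^2\asymp u_nm^{-1/2}$.

We have $E\|\Delta\|^2=(1+\eta)\rho^2$. By (6.4),
$$E\sum_k|2\pi k|^{2r}|\Delta_k|^2=\gamma^2\sum_l|h_l|^2\sum_kw_k|2\pi(k+l)|^{2r}\sim\frac{R^2}{1+\eta}.$$
In both Gaussian quadratic forms the largest eigenvalue is at most $C/m$ times the mean. Each form is therefore $1+o_p(1)$ times its mean.

For a unit function $F$, the variable $\langle\Delta,F\rangle$ is normal with variance at most $C\rho^2/m$. Take $F=(g-g_0)/\|g-g_0\|$ for $g\in\mathcal N\setminus\{g_0\}$. By (A5), the maximum of $\langle\Delta,F\rangle^2$ over these functions is $O_p(\rho^2\log n/m)$. Since
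$$\|g_0+\Delta-g\|^2\ge\|\Delta\|^2-\langle\Delta,F\rangle^2$$
and $n\rho\to\infty$, part (a) follows.

For (b), define $\hat\Gamma$ on the trigonometric polynomials of degree at most $n^{9/20}$ by
$$\langle F,\hat\Gamma F\rangle=n^{-1}\sum_{i=1}^n\frac{(hF)^2(X_s^i)\,(T_s^i)^2}{\sigma^2(\mathbf X^i,\mathbf T^i)}.$$
Its mean is the compression of $[h^2I]$. By Lemma 2, each entry of $\hat\Gamma$ in the real trigonometric basis has variance at most $C/n$. Hence $E\|\hat\Gamma-E\hat\Gamma\|_{HS}^2\le Cn^{-1/10}$. We use the event that this norm is at most $n^{-1/40}$.

The nonzero eigenvalues of $\mathbf A$ are those of $n\gamma^2W_0^{1/2}\hat\Gamma W_0^{1/2}$. This gives the bounds on $\|\mathbf A\|_{op}$ and $\mathrm{tr}\,\mathbf A$. By (6.1),
$$\mathrm{tr}\,\mathbf A^2\sim n^2\gamma^4\sum w_k^2\int h^4I^2 .$$
By (6.4) and (6.5), this is the stated formula with $K_r=(1+\eta)^{2+1/r}\mathcal J\|h\|^{-4}\int h^4I^2$. ∎

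**Proof of Theorem 3.** Take $m=m_*$, so that $R^2(2\pi m)^{-2r}=\rho_n^2/(4r+1)$. Lemma 8, (6.4) and (6.5) give $d_n(f)\ge\{1+o(1)\}u_n$ uniformly over the alternative. Part (i) now follows from Theorem 2.

For (ii), let $\mathcal L$ be the likelihood ratio of the mixture $f_s=g_0+\Delta$ to $f_s=g_0$. Subtract the null mean from each response and divide by $\sigma$. Given the predictors, the resulting vector is $N(0,\mathrm{Id})$ under $g_0$ and $N(0,\mathrm{Id}+\mathbf A)$ under the mixture. If $a_j$ are the eigenvalues of $\mathbf A$, then under $g_0$
$$\log\mathcal L=\frac12\sum_j\Big\{\frac{a_j}{1+a_j}N_j^2-\log(1+a_j)\Big\},$$
with independent standard normal $N_j$. By Lemma 9(b), this converges in law to $N(-\bar u^2/2,\bar u^2)$, where $\bar u^2=K_ru^2$.

Write $E_0$ for expectation under $g_0$. For every $t>0$,
$$E_0(\mathcal L\phi_n)\le tE_0\phi_n+1-E_0\min(\mathcal L,t).$$
Taking $t=\exp(\bar uz_{1-\alpha}-\bar u^2/2)$ bounds the limiting average power by $\Phi(\bar u-z_{1-\alpha})$. Apply Lemma 9(a) and let $\eta\to0$.

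For integer $r$, replacing $|\Delta|_r$ by $\|\Delta^{(r)}\|$ shrinks the alternative, so (i) is unaffected. The second statement of Lemma 9(a) shows that (ii) is also unaffected. ∎

### 6.4. Proof of Theorem 4

(i) We have $|\mathcal G_n|=(\log n)^{1+o(1)}$, so the critical value is asymptotic to $(2\log\log n)^{1/2}$. Choose $\mathcal E_n$ so that Lemma 3 holds for all pairs in $\mathcal G_n$. By (6.3), the probability of rejection under $H_0$ is at most $\alpha+|\mathcal G_n|n^{-c}+o(1)$.

Given $r$, put $\rho=(1+\kappa)\rho_n^*(r,R)$. Choose $(r_1,m)\in\mathcal G_n$ with $0\le r_1-r\le1/Q$ and $|\log(m/m_*)|\le1/Q$. For this pair, Lemma 8, (6.4) and (6.5) give
$$d_n(f)\ge\{1+o(1)\}\,u_n(r,R,\rho)\ge\{1+o(1)\}(1+\kappa)^2(2\log\log n)^{1/2},$$
uniformly in $r$ and $f\in\mathcal F_1(r,R,\rho)$. The second statement of Theorem 2 shows that the power tends to one.

(ii) Apply Lemma 9 with $\eta=\kappa$ and $\rho=(1-\kappa)\rho_n^*(r,R)$. The cut-off in that lemma satisfies
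$$\log m=\frac2{4r+1}\log\frac n{(\log\log n)^{1/2}}+O(1),$$
uniformly in $r$. We can therefore choose $K\asymp\log n/\log\log n$ orders $r_1<\cdots<r_K$ in $[r',r'']$ whose cut-offs satisfy $m_k\ge m_{k+1}\log n$.

Condition on the predictors, in the event of Lemma 9(b). Let $\mathbf A_k$, $P_k$ and $\mathcal L_k$ be the matrix, the mixture and the likelihood ratio for $r_k$. Since $\log K\sim\log\log n$ and $(1+\kappa)^4(1-\kappa)^4<1$, there is $\kappa'>0$ such that
$$\tfrac14\mathrm{tr}\,\mathbf A_k^2\le(1-2\kappa')\log K\qquad\text{for all }k .$$

Under $P_k$, the variable $\log\mathcal L_k$ has mean at most $\mathrm{tr}\,\mathbf A_k^2/4$ and variance $\mathrm{tr}\,\mathbf A_k^2/2$. Chebyshev's inequality gives $\max_kP_k(\mathcal L_k>K^{1-\kappa'})\to0$. So
$$\tilde{\mathcal L}=K^{-1}\sum_k\mathcal L_k\,1(\mathcal L_k\le K^{1-\kappa'})$$
satisfies $E_0\tilde{\mathcal L}\to1$.

For $k<l$, Lemma 9(b) gives
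$$\mathrm{tr}(\mathbf A_k\mathbf A_l)\le\|\mathbf A_k\|_{op}\,\mathrm{tr}\,\mathbf A_l\le C\,(m_l/m_k)^{1/2}\log\log n\to0 .$$
A Gaussian integral then yields
$$E_0(\mathcal L_k\mathcal L_l)=\det(\mathrm{Id}-\mathbf A_k\mathbf A_l)^{-1/2}\le\exp\{\mathrm{tr}(\mathbf A_k\mathbf A_l)\}=1+o(1).$$
Hence $E_0\tilde{\mathcal L}^2\le K^{-\kappa'}+1+o(1)$, and $E_0|\tilde{\mathcal L}-1|\to0$.

The difference $K^{-1}\sum\mathcal L_k-\tilde{\mathcal L}$ is nonnegative and its mean tends to zero. So the total variation distance between $K^{-1}\sum P_k$ and the null law tends to zero. The same holds after averaging over the predictors. The average power of $\phi_n$ is therefore at most $\alpha+o(1)$, and Lemma 9(a) completes the proof. ∎
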